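# The price of smoothing a discontinuous cost: directed minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing of discontinuous costs is examined on the directed minimum cut problem, which is solvable in polynomial time before it is smoothed. Suppose that the unit step is replaced, for $t>0$, by $kt^2/(1+kt^2)$, with $k$ large and fixed. The smoothed problem can then be solved in polynomial time within a factor $(\pi+o(1))\sqrt k/\ln k$, and any smaller leading constant is Unique-Games-hard. More generally, consider any continuous nondecreasing approximation with values in $[0,1]$ that is positive exactly for $t>0$, is $O(t^{1+\alpha})$ at the origin ($0<\alpha\le1$), and is at least $1/2$ at $t=1/s$. When $\alpha s$ is large, a factor of order $\alpha s/\ln(\alpha s)$ is Unique-Games-hard. An example shows that this order cannot be increased.

**Keywords:** Discontinuous cost, smoothing, minimum cut, hardness of approximation, unique games.

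**AMS:** 90C26, 90C60, 68Q17

## 1 Introduction

Fixed charges, outliers and counts of violated constraints all lead to objective functions with jumps. Martínez [13] proposed to replace each jump by a smooth function. In his examples the unit step

$$H(t)=0 \text{ if } t\le 0,\qquad H(t)=1 \text{ if } t>0 \tag{1}$$

is replaced by

$$H_k(t)=0 \text{ if } t\le 0,\qquad H_k(t)=\frac{kt^2}{1+kt^2} \text{ if } t>0. \tag{2}$$

He proved that cluster points of global minimizers of the smoothed problems solve the original problem. He looked for those minimizers using local methods, random initial points and warm starts along $k=10,10^2,\dots$.

We determine how well this global minimization can be done in a case where the discontinuous problem is easy: minimizing the number of violated constraints $x_i\le x_j$, which is the directed minimum cut problem. The smoothing function is fixed, the graph is arbitrarily large, and approximation factors refer to the optimal value of the smoothed problem. The results are the following.

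(a) The warm-start procedure, run with any descent method that reaches stationary points, has a worst-case factor of order $\sqrt k$.

(b) A polynomial algorithm achieves $(\pi+o(1))\sqrt k/\ln k$. Improving the constant $\pi$ is Unique-Games-hard.

(c) Changing the formula (2) gains at most a constant factor, among approximations that vanish exactly for $t\le0$, have a Lipschitz derivative and reach $1/2$ no later than $H_k$. For derivatives that are only Hölder continuous, we find the order of the best factor in terms of the Hölder exponent.

Thus the guarantee of the procedure of [13] can be improved by a logarithmic factor and, under the Unique Games Conjecture [8] and P $\ne$ NP, by no more in polynomial time. A proof of that conjecture is given in the recent preprint [16]. With it, all our lower bounds are NP-hardness results.

The closest lower bound we know is due to Lee [11]. He proved that directed length-bounded cut, which corresponds to the displaced step $H(t-1/l)$, is Unique-Games-hard within a factor of order $l$. That cost is discontinuous and ignores small violations. For the cost $\min\{t^2,M\}$ on integer labels, a factor $O(\sqrt M)$ is known [5], but it becomes unbounded as the labels are refined to a continuum. The general theorems of [6, 12] turn integrality gaps of finite labeling problems into hardness results, without evaluating the gaps. Guarantees for warm starts have been proved under recovery hypotheses on the data; see, for example, [14]. We are not aware of earlier approximation bounds for the problems studied here.

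Section 2 states the problem. Section 3 contains the upper bounds. In Section 4 we reduce hardness to an inequality for monotone sequences, and in Section 5 we apply this reduction. Section 6 lists some open questions.

Throughout, $k$ is a positive integer, $\mathbf E$ denotes expectation and $o(1)$ refers to $k\to\infty$.

## 2 The cut problem and its approximation

Consider a directed graph with node set $V$, a source and a sink. Parallel arcs are allowed. Define

$$\Omega=\{x\in[0,1]^V \mid x_{\rm source}=1,\ x_{\rm sink}=0\}.$$

For an arc $e$ from $i$ to $j$, we call $g_e(x)=x_i-x_j$ the *drop* of $e$. Given a function $\phi$, consider the problem

$$\text{Minimize } F_\phi(x)\equiv\sum_e\phi[g_e(x)]\quad\text{subject to}\quad x\in\Omega, \tag{3}$$

and denote its optimal value by $F_\phi^*$. For $\phi=H$ and $\phi=H_k$, these are instances of problems (33) and (34) of [13]. We abbreviate $F_{H_k}$ to $F_k$.

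The arcs with positive drop meet every path from the source to the sink, and every cut is obtained from a vector of zeros and ones. So, $F_H^*$ is the size of a minimum cut.

A *smoothing* will be a continuous nondecreasing function $\phi:\mathbb R\to[0,1]$ such that $\phi(t)>0$ if and only if $t>0$.

**Proposition 2.1.** *Let $\phi$ be a smoothing and let $G$ be convex, with $0\le G\le\phi$ on $[0,1]$. Then,*

$$|V|\,G(1/|V|)\,F_H^*\le F_\phi^*\le\phi(1)F_H^*.$$

*Proof.* A minimum cut gives the upper bound. The coordinates of any $x\in\Omega$ divide $[0,1]$ into fewer than $|V|$ intervals, with lengths $\gamma_1,\gamma_2,\dots$. Each interval is crossed downwards by at least $F_H^*$ arcs. Since $G$ is convex and $G(0)=0$, it is superadditive. Therefore $F_\phi(x)\ge F_H^*\sum_iG(\gamma_i)$, and Jensen's inequality completes the proof. □

A convenient convex function below $H_k$ on $[-1,1]$ is

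$$G_k(t)=0\text{ if }t\le0,\qquad G_k(t)=\frac{kt^2}{1+kt}\text{ if }t>0.$$

Since $1/G_k(t)=1/t+1/(kt^2)$ for $t>0$, we have that

$$\min\{\beta t,\Lambda kt^2\}\le(\beta+\Lambda)G_k(t)\quad\text{for all }t,\beta,\Lambda\ge0. \tag{4}$$

Proposition 2.1 gives $F_k^*\ge kF_H^*/(k+|V|)$. Hence a minimum cut nearly solves the smoothed problem when $k$ is much larger than $|V|$. Our subject is the opposite regime.

## 3 Approximate solution of the smoothed problem

We say that $x\in\Omega$ is stationary for $F_k$ if $\nabla F_k(x)^T(z-x)\ge0$ for all $z\in\Omega$.

**Theorem 3.1.** *For $k=10,10^2,\dots,K$, let $x^k$ be stationary for $F_k$, and assume that $F_{10k}(x^{10k})\le F_{10k}(x^k)$ whenever $k<K$. Then $F_K(x^K)\le28\sqrt K\,F_K^*$. For each $K$ there exist a graph and such a sequence, formed by strict local minimizers, with $F_K(x^K)\ge\sqrt K\,F_K^*/4>0$.*

*Proof.* Let $t_e$ and $z_e$ be the positive parts of the drops at $x^k$ and at a global minimizer of $F_K$, respectively. By stationarity,

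$$Y_k\equiv\sum_et_eH_k'(t_e)\le\sum_ez_eH_k'(t_e).$$

The terms on the right with $t_e\ge2z_e$ add up to at most $Y_k/2$. Since $H_k'(t)\le\min\{\sqrt k,2kt\}$ for $t\ge0$, (4) shows that each remaining term is at most

$$\min\{\sqrt k\,z_e,\,4Kz_e^2\}\le(\sqrt k+4)H_K(z_e).$$

Therefore,

$$Y_k\le2(\sqrt k+4)F_K^*\le5\sqrt k\,F_K^*.$$

On $[0,1]$ we have $H_{10}(t)\le\frac{11}2tH_{10}'(t)$, so $F_{10}(x^{10})\le28\sqrt{10}\,F_K^*$. Moreover, the expression (2) is concave in $k$, with derivative $tH_k'(t)/(2k)$ with respect to $k$. Thus,

$$F_{10k}(x^{10k})\le F_k(x^k)+\tfrac92Y_k.$$

Since $28+22.5<28\sqrt{10}$, the first assertion follows by induction.

Now take a path with $m=\lceil2\sqrt K\rceil\le3\sqrt K$ arcs, and the point at which all the drops are $1/m$. We have $H_k''(t)>0$ when $t>0$ and $kt^2<1/3$. So, this point is a strict local minimizer for every $k\le K$. Its value for $k=K$ is at least $4K/(5m)>\sqrt K/4$, whereas $0<F_K^*<1$. □

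To do better, we solve a convex problem and then stretch a random interval of values. Random intervals of labels were used in [5]. Here the gain comes from making the length of the interval random on a logarithmic scale.

**Lemma 3.2.** *Let $\Lambda\ge2$ be an integer and*

$$\beta=1+\Big(1+\frac1\Lambda\Big)\frac{\pi\sqrt k}{2\ln\Lambda}.$$

*There is a random map $\Psi:[0,1]\to[0,1]$, chosen among at most $\Lambda^3$ explicit nondecreasing piecewise linear maps that fix $0$ and $1$, with the following property. If $0\le z\le z+t\le1$ and $\Delta=\Psi(z+t)-\Psi(z)$, then*

$$\Delta\le\Lambda t,\qquad\mathbf E\,\Delta=t,\qquad\mathbf E\,H_k(\Delta)\le\min\{\beta t,\Lambda kt^2\}. \tag{5}$$

*Proof.* Choose $\lambda\in\{1,\dots,\Lambda\}$ with probability proportional to $1/\lambda$. This probability is at most $1/(\lambda\ln\Lambda)$. Divide the circle $\mathbb R/\mathbb Z$ into $\lambda\Lambda$ equal cells, and let $J$ be the union of $\Lambda$ consecutive cells, the first one being chosen uniformly. Define $\Psi(z)=\lambda\,|J\cap[0,z]|$.

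Clearly, $\Delta\le\lambda t$. Each cell belongs to $J$ with probability $1/\lambda$, so $\mathbf E\,\Delta=t$. Hence $\mathbf E\,H_k(\Delta)\le k\,\mathbf E\,\Delta^2\le\Lambda kt^2$.

If $\Delta>0$, the left end of $J$ lies in $(z-1/\lambda,z+t)$ modulo $1$. Given $\lambda$, this has probability at most $t+(1+1/\Lambda)/\lambda$. Therefore,

$$\mathbf E\,H_k(\Delta)\le t+\frac{1+1/\Lambda}{\ln\Lambda}\sum_{\lambda=1}^\Lambda\frac{H_k(\lambda t)}{\lambda^2}\le t+\frac{1+1/\Lambda}{\ln\Lambda}\int_0^\infty\frac{kt^2\,d\lambda}{1+k\lambda^2t^2}=\beta t.\qquad\square$$

**Theorem 3.3.** *For each fixed large $k$, a deterministic polynomial algorithm finds $x\in\Omega$ such that*

$$F_k(x)\le(\pi+o(1))\frac{\sqrt k}{\ln k}\,F_k^*.$$

*Proof.* If the sink cannot be reached from the source, a minimum cut has value zero and solves the problem. Otherwise, the convex function $\sum_eG_k[g_e(x)]$ is at least $G_k(1/|V|)$ on $\Omega$. So, the ellipsoid method [7] minimizes it within a factor $1+1/k$ in polynomial time.

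Apply each map of Lemma 3.2 to the coordinates of the computed point, and keep the best result. All these points belong to $\Omega$, and nonpositive drops remain nonpositive. By (4), (5) and $G_k\le H_k$, the best value is at most $(1+1/k)(\beta+\Lambda)F_k^*$. Taking $\Lambda=\lceil\sqrt k/\ln^2k\rceil$, we obtain the stated factor. □

## 4 Reduction from unique games

A *unique game* consists of a bipartite graph with parts $W$ and $U$, and a permutation $\pi_{wv}$ of $\{1,\dots,R\}$ for each edge $(w,v)$. A labeling $\ell$ of the vertices satisfies this edge if $\pi_{wv}(\ell(v))=\ell(w)$. The *value* of the game is the largest fraction of edges that a labeling can satisfy.

The Unique Games Conjecture [8] says that, for each $\zeta>0$, there exists $R$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. One may assume that all the vertices of $W$ have the same degree [10].

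We say that (3) is *UG-hard within the factor $\rho$* if, for some $\zeta>0$ and every fixed $R$, that distinction reduces in polynomial time to distinguishing $F_\phi^*\le\Theta$ from $F_\phi^*>\rho\Theta$, where $\Theta$ is part of the input.

For $f:\mathbb Z_N^R\to[0,1]$, let ${\rm Inf}_i^{\le p}(f)$ be the sum of $|\hat f(\chi)|^2$ over the frequencies $\chi\in\mathbb Z_N^R$ that have $\chi_i\neq0$ and at most $p$ nonzero entries. Fourier coefficients refer to the uniform probability. This *influence* is convex in $f$ and at most $1$, and its sum over $i$ is at most $p$. We use the following consequence of a theorem of Mossel [15]; see [11, Theorem 2.1 and Lemma 3.2].

**Lemma 4.1 (Mossel).** *Let $\mu$ be a probability on $\mathbb Z_N\times\mathbb Z_N$ with uniform marginals, whose support is a connected bipartite graph. For each $\eta\in(0,1)$ there exist $\gamma,\tau>0$ and an integer $p$, independent of $R$, with the following property. If $f,f':\mathbb Z_N^R\to[0,1]$ have means at least $\eta$ and ${\rm Inf}_i^{\le p}(f)\le\tau$ for all $i$, then $\mathbf E\,f(a)f'(a')\ge\gamma$, where the pairs $(a_i,a_i')$ are independent with law $\mu$.*

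We apply it with $a_i$ uniform and $a_i'$ equal to $a_i$ or $a_i+1$, each with probability $1/2$. The support is then a cycle of length $2N$.

Fix integers $N\ge3$, $1\le r\le N$ and $1\le D<N$, and rational weights $c_1,\dots,c_D>0$. Put

$$n=N+r,\qquad P=n+D.$$

A *profile* is a nondecreasing sequence $(u_j)_{j\in\mathbb Z}$ with $u_j=0$ for $j\le0$ and $u_j=1$ for $j\ge n$. Define

$$T_d(u)=\sum_{j\in\mathbb Z}\phi(u_{j+d}-u_j),\qquad A=\min_{\text{profiles }u}\ \sum_{d=1}^Dc_dT_d(u), \tag{6}$$

$$B=P\sum_{d=1}^Dc_d\min\Big\{\frac{d+1}N,\ \phi\Big(\frac{d+1}r\Big)\Big\}. \tag{7}$$

The two terms in the minimum correspond to two ways of producing a drop: a large one with small probability, or a small one always. A satisfiable game will let each arc use the cheaper way. An unsatisfiable game will force all the arcs to follow a common profile.

**Theorem 4.2.** *For every smoothing $\phi$, problem (3) is UG-hard within every factor smaller than $A/B$.*

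*Proof.* The use of layers and cyclic shifts follows Svensson [17] and Lee [11]. The decoding of influences is the standard one of [9].

Let $\eta\le1/2$ be the reciprocal of a large integer, and take $\gamma,\tau,p$ from Lemma 4.1. Choose an integer $M\ge A/(\gamma\phi(\eta))$ and put $m=2pn(1+1/\eta)/\tau$. Finally, choose $\zeta>0$ such that

$$2\zeta nM\le\eta,\qquad2m\zeta/\tau\le\eta. \tag{8}$$

None of these numbers depends on $R$.

*The graph.* There is a node $(v,j,a)$ for each $v\in U$, $0<j<n$ and $a\in\mathbb Z_N^R$. The same symbol denotes the sink if $j\le0$ and the source if $j\ge n$. We write $(a\circ\pi)_i=a_{\pi(i)}$ and $\mathbf 1=(1,\dots,1)$. Let $\sigma_d=d+1$ if the first term attains the minimum in (7), and $\sigma_d=0$ otherwise.

Draw $w\in W$ uniformly, two independent uniform neighbors $v,v'$ of $w$, and an independent pair $(a,a')$ as above. Each outcome generates the following arcs, whose weights are multiplied by the probability of the outcome.

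(i) For $1\le d\le D$ and $-d\le j<n$, an arc of weight $c_d$ from $(v,j+d+1,a+\sigma_d\mathbf 1)$ to $(v,j,a)$.

(ii) For $0\le j<n$, an arc of weight $M$ from $(v,j,a\circ\pi_{wv})$ to $(v',j+1,a'\circ\pi_{wv'})$.

For fixed $R$, the weights have a common denominator that is polynomial in the size of the game. So, after a common rescaling, they can be replaced by parallel arcs. We work with the weights.

*Games of value at least $1-\zeta$.* Let $\ell$ be an optimal labeling. Denote by $[\,\cdot\,]$ the representative in $\{0,\dots,N-1\}$, and let $x(v,j,a)$ be the projection of

$$\big(j-[a_{\ell(v)}]\big)/r$$

onto $[0,1]$. This agrees with the prescribed values at the sink and the source.

If $\sigma_d=0$, an arc of type (i) has drop at most $(d+1)/r$. If $\sigma_d=d+1$, its drop is zero unless $[a_{\ell(v)}]\ge N-d-1$, which has probability $(d+1)/N$. For each $d$ there are at most $P$ values of $j$. Hence these arcs cost at most $B$.

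If both edges $(w,v)$ and $(w,v')$ are satisfied, the arcs of type (ii) have nonpositive drop, because $[a'_{\ell(w)}]\le[a_{\ell(w)}]+1$. Therefore, by (8),

$$F_\phi^*\le B+2\zeta nM\le B+\eta. \tag{9}$$

*Games of value at most $\zeta$.* Let $x\in\Omega$. For $0<j<n$ and $\theta\in\{0,\eta,\dots,1\}$, let $f_{v,j,\theta}(a)$ be the indicator of $x(v,j,a)\ge\theta$. For $w\in W$, let $f_{w,j,\theta}(a)$ be the average of $f_{v,j,\theta}(a\circ\pi_{wv})$ over the neighbors $v$ of $w$. Call $w$ *exceptional* if ${\rm Inf}_i^{\le p}(f_{w,j,\theta})>\tau$ for some $i,j,\theta$.

Label each exceptional $w$ with such an $i$. By convexity, at least a fraction $\tau/2$ of its neighbors $v$ satisfy

$${\rm Inf}^{\le p}_{\pi_{wv}^{-1}(i)}(f_{v,j,\theta})\ge\tau/2.$$

For each $v$, at most $m$ coordinates have influence at least $\tau/2$ on some $f_{v,j,\theta}$. Label $v$ with one of them at random, and assign all the remaining labels arbitrarily. In expectation, this satisfies at least a fraction $\tau/(2m)$ of the edges at each exceptional vertex. By (8), the fraction of exceptional vertices is at most $\eta$.

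Fix a vertex $w$ that is not exceptional. Let $C_w$ be the cost of $x$ conditional on drawing $w$, so that $F_\phi(x)$ is the average of $C_w$ over $W$. Let $X_j$ be the random variable $x(v,j,a)$, conditional on $w$. Define $u_j$ as the largest element of $\{0,\eta,\dots,1\}$ such that $\Pr(X_j\ge u_j)\ge\eta$. Then $u_j=0$ for $j\le0$, $u_j=1$ for $j\ge n$, and

$$\Pr(X_j\ge u_j+\eta)<\eta\quad\text{for all }j. \tag{10}$$

Suppose first that $\Pr(X_{j+1}\le u_j-\eta)\ge\eta$ for some $j$. Necessarily, $0<j<n-1$. Apply Lemma 4.1 to $f=f_{w,j,u_j}$ and

$$f'(a')=\Pr\nolimits_{v'}\big(x(v',j+1,a'\circ\pi_{wv'})\le u_j-\eta\big).$$

With probability at least $\gamma$, the arc of type (ii) with index $j$ has drop at least $\eta$. So, $C_w\ge M\gamma\phi(\eta)\ge A$.

In the remaining case,

$$\Pr(X_{j+1}\le u_j-\eta)<\eta\quad\text{for all }j. \tag{11}$$

Since $\eta\le1/2$, this implies that $u_{j+1}\ge u_j-\eta$. Thus $\bar u_j=\max_{i\le j}u_i$ defines a profile with $0\le\bar u_j-u_j\le n\eta$.

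The values at the ends of an arc of type (i) have the laws of $X_{j+d+1}$ and $X_j$. By (10) and (11), with probability at least $1-2\eta$ its drop is at least

$$u_{j+d}-u_j-2\eta\ge\bar u_{j+d}-\bar u_j-(n+2)\eta.$$

Let $\omega_\phi$ be the modulus of continuity of $\phi$. Adding over $d$ and $j$, we obtain $C_w\ge A-\varepsilon(\eta)$, where

$$\varepsilon(\eta)=P\big[2\eta+\omega_\phi((n+2)\eta)\big]\sum_dc_d.$$

In both cases $C_w\ge A-\varepsilon(\eta)$. Therefore,

$$F_\phi^*\ge(1-\eta)(A-\varepsilon(\eta)). \tag{12}$$

A smoothing is uniformly continuous, so $\varepsilon(\eta)\to0$ as $\eta\to0$. The result follows from (9) and (12). □

## 5 Examples

We use weights that decay like $d^{-2}$. The sum in (6) is then a discrete version of the nonlocal functionals of Brezis and Nguyen [4], whose limiting constants were studied in [1, 2].

### 5.1 The rational smoothing

The next proof adapts the Fourier formula for the degree of a map of the circle; see [3]. It applies because $H_k$ is, for $t\ge0$, an average of the functions $1-\cos(\omega\sqrt k\,t)$.

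**Lemma 5.1.** *If $\phi=H_k$, every profile satisfies*

$$3\sqrt k\,T_1+\sum_{d=1}^D\frac{T_d}{d^2}\ge\frac\pi2\sqrt k-\frac{2P}D.$$

*Proof.* Write $s=\sqrt k$. Define $\tilde u_j=u_j$ for $-D\le j<n$, and extend this sequence by $\tilde u_{j+P}=\tilde u_j+1$. Then $\tilde u_j=u_j$ for $-D\le j\le n+D$.

For $\omega>0$, let $z_j=e^{\mathrm i\omega s\tilde u_j}$. The sequence $z_je^{-\mathrm i\omega sj/P}$ has period $P$. So,

$$z_j=\sum_{l=0}^{P-1}\hat z_le^{\mathrm ij\xi_l},\qquad\xi_l=(\omega s+2\pi l)/P.$$

By Parseval's identity, $\sum_l|\hat z_l|^2=1$ and

$$\sum_{j=-D}^{n-1}z_{j+d}\overline{z_j}=P\sum_l|\hat z_l|^2e^{\mathrm id\xi_l}.$$

Choose $\omega$ with density $e^{-\omega}$, and then $l$ with probability $|\hat z_l|^2$. Let $\xi\in(-\pi,\pi]$ be congruent to $\xi_l$ modulo $2\pi$. For $t\ge0$,

$$\int_0^\infty e^{-\omega}e^{\mathrm i\omega st}\,d\omega=(1+\mathrm ist)(1-H_k(t)).$$

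Taking real parts, we obtain

$$P\,\mathbf E(1-\cos d\xi)=T_d\quad\text{for }1\le d\le D. \tag{13}$$

The increments $\Delta_j=u_{j+1}-u_j$ lie in $[0,1]$ and add up to $1$. So, taking imaginary parts with $d=1$,

$$P\,\mathbf E\sin\xi=s\sum_j\Delta_j(1-H_k(\Delta_j))\ge s(1-T_1). \tag{14}$$

For $|\xi|\le\pi$ we have $1-\cos\xi\ge2\xi^2/\pi^2$, and hence

$$\sum_{d=1}^\infty\frac{1-\cos d\xi}{d^2}=\frac\pi2|\xi|-\frac{\xi^2}4\ge\frac\pi2\sin\xi-\frac{\pi^2}8(1-\cos\xi).$$

The terms with $d>D$ add up to at most $2/D$. By (13) and (14),

$$\sum_{d=1}^D\frac{T_d}{d^2}\ge\frac\pi2s-\Big(\frac\pi2s+\frac{\pi^2}8\Big)T_1-\frac{2P}D.$$

Since $s\ge1$ and $\pi/2+\pi^2/8<3$, the lemma is proved. □

**Theorem 5.2.** *For each fixed large $k$, problem (3) with $\phi=H_k$ is UG-hard within a factor $(\pi-o(1))\sqrt k/\ln k$.*

*Proof.* Take

$$N=k^3,\qquad r=\lceil N/\ln k\rceil,\qquad D=\lceil N\ln k/\sqrt k\rceil,$$

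with $c_1=1+3\lceil\sqrt k\rceil$ and $c_d=d^{-2}$ for $d\ge2$. Then $P=(1+o(1))N$, and Lemma 5.1 gives $A\ge(\pi/2-o(1))\sqrt k$.

To estimate (7), put $d_0=r^2/(kN)$. For $d\le d_0$ we use $H_k(t)\le kt^2$. The term $d=1$ is at most $4Pc_1k/r^2=o(1)$, and the terms with $2\le d\le d_0$ add up to at most $4Pkd_0/r^2=O(1)$. The remaining terms add up to at most

$$\frac PN\sum_{d_0<d\le D}\frac{d+1}{d^2}\le(1+o(1))\ln\frac D{d_0}+O(1).$$

Since $D/d_0=O(\sqrt k\ln^3k)$, we obtain $B\le(1/2+o(1))\ln k$. The result follows from Theorem 4.2. □

### 5.2 Arbitrary smoothings

The derivative of a differentiable smoothing vanishes at the origin. If that derivative is Hölder continuous with exponent $\alpha$, then

$$\phi(t)=O(t^{1+\alpha})\quad\text{as }t\downarrow0. \tag{15}$$

The following bound does not depend on the constant implicit in (15). Thus, rounding a corner on an arbitrarily short interval is enough to produce it.

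**Theorem 5.3.** *There exist absolute constants $c,C>0$ with the following property. Let $0<\alpha\le1$, let $s$ be an integer with $\alpha s\ge C$, and let $\phi$ be a smoothing that satisfies (15) and $\phi(1/s)\ge1/2$. Then (3) is UG-hard within the factor $c\,\alpha s/\ln(\alpha s)$.*

*Proof.* All the implicit constants below are absolute. Assume that $C\ge3$ and put

$$L=\alpha^{-1}\ln(\alpha s),\qquad Z=(\alpha s)^{2/\alpha}=e^{2L}.$$

Observe that $1/\alpha\le L$ and $\ln s\le2L$.

The function $\phi(t)/t^{1+\alpha/2}$ is positive and continuous on $(0,1]$ and tends to zero at the origin. Minimizing it on intervals $[\varepsilon,1]$, we find arbitrarily small $t_*>0$ such that

$$\frac{\phi(t)}t\ge\frac{\phi(t_*)}{t_*}\Big(\frac t{t_*}\Big)^{\alpha/2}\quad\text{for }t_*\le t\le1. \tag{16}$$

Take $t_*$ so small that $b=\lfloor1/(2sZt_*)\rfloor\ge1$. Let $N=r=\lceil2/t_*\rceil$ and $D=N-1$. Then $n=2N$, $P\le3N$, $Nt_*\le3$ and $N/b\le12sZ$. Consequently,

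$$\ln(1+2N/b)=O(L). \tag{17}$$

Choose a rational $c_*$ such that $2\le c_*\alpha\phi(t_*)/t_*\le3$. Since $1/(2sb)\ge Zt_*$, (16) implies that

$$c_*\phi(t)\ge2st\quad\text{for }1/(2sb)\le t\le1. \tag{18}$$

Define

$$\hat c_d=\frac1{(d+b-1)(d+b)},\qquad c_1=\hat c_1+c_*,\qquad c_d=\hat c_d\ \text{ for }d\ge2.$$

Using $\phi(2/N)\le\phi(t_*)$ and (17), we obtain

$$B\le3Nc_*\phi(t_*)+3\sum_{d=1}^{N-1}\frac1{d+b-1}=O(L). \tag{19}$$

Let us now estimate $A$. The telescoping idea comes from [1]. Given a profile, let $j_i$ be the first index such that $u_{j_i}\ge i/s$, for $i=1,\dots,s$. For $i<s$, put $m_i=j_{i+1}-j_i$. Call $i$ *short* if $m_i<b$, and let $\nu$ be the number of short indices.

If $i$ is short, the interval $[i/s,(i+1)/s]$ is covered by at most $b$ of the intervals $[u_{j-1},u_j]$. Those of length less than $1/(2sb)$ cover at most half of it. Hence the increments of size at least $1/(2sb)$ add up to at least $\nu/(2s)$. By (18),

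$$c_*T_1\ge\nu. \tag{20}$$

Suppose that $2\le i\le s-1$, $j_{i-1}\le j<j_i$ and $d\ge j_{i+1}-j$. Then $u_{j+d}-u_j>1/s$, so $\phi(u_{j+d}-u_j)\ge1/2$. Also, for every integer $h\ge1$,

$$\sum_{h\le d\le D}\hat c_d\ge\frac1{h+b-1}-\frac1N.$$

For fixed $i$, the number $h=j_{i+1}-j$ runs from $m_i+1$ to $m_i+m_{i-1}$. There are at most $2N$ indices $j$ in all. Therefore,

$$\sum_d\hat c_dT_d\ge\frac12\sum_{i=2}^{s-1}\ln\Big(1+\frac{m_{i-1}}{m_i+b}\Big)-1. \tag{21}$$

Put $y_i=(m_{i-1}+b)/(m_i+b)$. If $i-1$ is not short, the corresponding logarithm in (21) is at least $\ln(1+y_i/2)\ge\frac12\ln(2y_i)$. If $i-1$ is short, then $y_i<2$ and that logarithm is at least $0\ge\frac12\ln(2y_i)-\ln2$. The product of the $y_i$ telescopes, and is at least $b/(2N+b)$. Adding (20) and (21), we obtain

$$A\ge\frac{(s-2)\ln2}4-\frac14\ln\Big(1+\frac{2N}b\Big)-1\ge\frac s6-O(L).$$

Since $L/s=\ln(\alpha s)/(\alpha s)$, we have $A\ge s/7$ if $C$ is large enough. By (19) and Theorem 4.2, the proof is complete. □

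In particular, suppose that a sequence of smoothings converges pointwise to $H$ and that their derivatives have a common Hölder exponent. Then the corresponding hardness factors tend to infinity.

### 5.3 A smoothing that attains the bound

**Theorem 5.4.** *Let $\alpha\in(0,1]$ be rational and let $s$ be an integer with $\alpha s\ge3$. There exists a smoothing $\phi$, with $\phi(1/s)\ge1/2$ and with a locally $\alpha$-Hölder derivative, for which (3) can be solved in polynomial time within a factor $O(\alpha s/\ln(\alpha s))$. The implicit constant is absolute.*

*Proof.* Let $k=s^2$ and $\Lambda=\lceil(\alpha s)^{1/(2\alpha)}\rceil$. For $t>0$, define

$$q(t)=\frac{(\Lambda kt)^\alpha}{1+(\Lambda kt)^\alpha},\qquad G(t)=t\,q(t),\qquad\phi(t)=\frac{kt^2+G(t)}{1+kt^2+G(t)},$$

and let these functions vanish for $t\le0$. We have $G'=q+\alpha q(1-q)$, which is nondecreasing and $\alpha$-Hölder. So, $G$ is convex and $\phi$ is a smoothing with the required regularity. Also, $\phi(1/s)\ge1/2$ and

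$$G/2\le\phi\le H_k+G\quad\text{on }[0,1].$$

By (5),

$$\mathbf E\,H_k(\Delta)\le\beta t\min\{1,(\Lambda kt)^\alpha\}\le2\beta G(t),\qquad\mathbf E\,G(\Delta)\le t\,q(\Lambda t)\le\Lambda^\alpha G(t).$$

Run the algorithm of Theorem 3.3 with this $G$ and this $\Lambda$, solving the convex problem within a factor $2$. The value obtained is at most $4(2\beta+\Lambda^\alpha)F_\phi^*$. Finally, $\beta=O(\alpha s/\ln(\alpha s))$ and $\Lambda^\alpha\le2\sqrt{\alpha s}$. □

## 6 Final remarks

The difficulty found here comes from the flatness of the approximation at the breakpoint, and a small corner removes it. Replace $kt^2$ by $kt^2+t$ in (2). The resulting function $\phi$ satisfies $t/\phi(t)=t+1/(kt+1)$, which attains its maximum over $(0,1]$ at $t=1$. So, $\phi(t)\ge t\phi(1)$ on $[0,1]$ and, by Proposition 2.1, every minimum cut solves (3) exactly. The uniform distance between this function and $H_k$ tends to zero as $k$ grows.

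Our lower bounds need approximations that vanish exactly for $t\le0$. They do not cover those that are positive at the breakpoint, such as the shifted functions $H_k(t+\lambda)$, $\lambda>0$, suggested at the end of [13]. They also use the orientation of the arcs, since the arcs of type (ii) must be free when their drop is negative. The best factor for undirected graphs, where each edge costs $H_k(|x_i-x_j|)$, is left open. Theorem 3.3 gives an upper bound for it.
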